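# Exact Multicalibration without Venn Sets, with Applications in Conformal Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Venn multicalibration is exact in finite samples for general losses, but its guarantee concerns one member of a set of predictions, and identifying that member requires the unseen outcome. We show that the set can be removed. For every convex Lipschitz loss whose gradient points outward near the boundary of the prediction range, and every $d$-dimensional function class, we construct a randomized *point* predictor that is exactly multicalibrated conditionally on not abstaining. Predictions may be vector-valued, and the data need only be exchangeable. The abstention probability is $\widetilde O(d/n)$ in the worst case and can be made smaller than any fixed power of $1/n$ on well-conditioned designs. The excess risk is $\widetilde O(\sqrt{d/n})$, or $\widetilde O(d/n)$ under strong convexity. For $d\ge2$, we characterize the losses that need no abstention and prove that all others require $\Omega(d/n)$. For scalar calibration in the large, we give a different necessary and sufficient condition, stated in terms of signed distributions. As an application, we obtain conformal risk control with equality on overlapping groups.

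## 1 Introduction

A calibration guarantee is most useful when it applies to the prediction on which a decision is based. For a general loss, a basic requirement is that the loss gradient at the prediction have mean zero in each subpopulation of interest. This means unbiasedness for the squared loss and correct coverage for the quantile loss. Point calibrators for general losses meet the requirement approximately. Online gradient descent meets it in the limit (Angelopoulos et al., 2025). Regularized empirical risk minimization meets it up to $O(1/n)$, or in a conservative one-sided form (Angelopoulos, 2026). Guarantees that condition on the calibration data are also approximate (Collina et al., 2026; Noarov and Roth, 2026).

Set calibrators obtain equality by changing the output. Building on Venn prediction (Vovk et al., 2003; Vovk and Petej, 2014), van der Laan and Alaa (2025) refit a model once for each possible outcome of the test point. They prove that the fit using the true outcome is exactly multicalibrated. This *oracle* prediction is not available when the decision is made. For the quantile loss, randomized conformal prediction turns it into an observable threshold with the same guarantee (Gibbs et al., 2023). We ask whether such a threshold has an analogue for general losses, or whether exactness requires a set.

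**Our Contributions.** We prove that one observable prediction can carry the exact guarantee of Venn multicalibration, provided that it may occasionally be withheld (Theorem 3.1). The abstention probability is optimal up to logarithmic factors for every loss that needs abstention when $d\ge2$, and we identify those losses (Theorem 3.2). For constant test functions, we determine which scalar losses with continuous gradient admit an exact predictor that always answers, as the sample mean does for the squared loss (Theorem 3.3). Finally, we show that calibration conditional on the predicted value cannot be freed from the oracle in this way (Proposition 3.4).

## 2 Preliminaries for exact point calibration

### 2.1 Notation

We observe calibration data $Z_i=(X_i,Y_i)$, $i\le n$, and a new context $X_{n+1}$. Put $N=n+1\ge2$. Predictions lie in the closed unit ball $\mathbb B\subset\mathbb R^m$, and $f:\mathcal X\to\mathbb B$ is a fixed model. For a loss $\ell(u,z)$, let $\psi(u,z)$ be a fixed choice of subgradient in $u$. For a finite signed measure $\mu$, write $\psi(\mu,z)=\int\psi(u,z)\,\mu(du)$, and similarly for $\ell$ and for measures in the second argument.

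The class $\mathcal G$ is spanned by the linearly independent coordinates of a feature map $\varphi:\mathcal X\to\mathbb R^d$. The *leverage scores* of vectors $\varphi_1,\dots,\varphi_N$ are $\varphi_i^\top(\sum_j\varphi_j\varphi_j^\top)^+\varphi_i$. Spaces are standard Borel, given functions are Borel, and procedures are universally measurable.

### 2.2 Defining exactness for point predictions

A *selective point calibrator* maps $(Z_1,\dots,Z_n,X_{n+1})$ to a nonnegative measure on $\mathbb B$ of mass at most one. Its prediction $\widehat f$ is drawn from this measure. With the remaining probability it abstains, written $\widehat f=\bot$. We call it *exact for* $\mathcal G$ if

$$
\mathbb E\big[g(X_{n+1})\,\psi(\widehat f,Z_{n+1})\,\mathbf 1\{\widehat f\ne\bot\}\big]=0\qquad\text{for all }g\in\mathcal G, \tag{1}
$$

under every exchangeable law with integrable features. The expectation covers the calibration data, the test point and the randomization.

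Without the indicator, (1) is the marginal multicalibration condition of van der Laan and Alaa (2025), whose terminology we keep. It is also called multiaccuracy (Kim et al., 2019). Their Theorem 3.5 establishes it for a prediction that depends on $Y_{n+1}$. Here $\widehat f$ may not use $Y_{n+1}$.

### 2.3 Why general losses are harder

The squared loss with unrestricted real predictions has a short solution. Let $H$ be the leverage score of the test context. By the leave-one-out formula, the oracle residual is $1-H$ times the residual of ordinary least squares. Reporting the least-squares prediction with probability $1-H$ is therefore exact, and it abstains with probability $\mathbb EH\le d/N$.

For a general loss, the oracle gradient is evaluated at a different prediction for each outcome. As a function of $y$, it need not be any mixture of the functions $y\mapsto\psi(u,(x,y))$. A different construction is needed.

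## 3 Exact point calibration framework

### 3.1 Point multicalibration for general losses

We use three conditions.

**C1)** *Exchangeability:* $Z_1,\dots,Z_{n+1}$ are exchangeable, and $\mathbb E\|\varphi(X_1)\|<\infty$.

**C2)** *Convex Lipschitz loss:* $\|\psi\|\le1$, and for some $\kappa\in[0,1]$ and all $u,v,z$,
$$\ell(v,z)\ge\ell(u,z)+\langle\psi(u,z),v-u\rangle+\tfrac\kappa2\|v-u\|^2.$$

**C3)** *Outward gradient:* for some $\gamma\in(0,\frac12]$, we have $\langle\psi(u,z),u\rangle\ge\gamma$ whenever $\|u\|\ge1-\gamma$.

After rescaling, C2 and C3 hold for every loss of the form $\rho(u-y)$ with $\rho$ finite, convex and coercive and with bounded outcomes. Examples include the squared, quantile, Huber, expectile, power, LINEX and geometric-median losses. We allow $\kappa=0$ and assume no smoothness.

**Theorem 3.1 (Exact point multicalibration).** *Assume C2 and C3, and let $\delta\in(0,1)$. Put $\lambda_n=\log(2N)\log(2N/\delta)$ and $r_n=d\lambda_n/N$. There are a constant $C$, depending only on $m$ and $\gamma$, and a selective point calibrator with the following properties under C1.*

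*(a) It satisfies (1).*

*(b) Let $p_n$ be the probability that some leverage score of $\varphi(X_1),\dots,\varphi(X_N)$ exceeds $1/(C\lambda_n)$. Then*
$$\mathbb P(\widehat f=\bot)\le\delta+C\,r_n\,p_n.$$

*(c) For every $g\in\mathcal G^m$ such that $h=f+g$ takes values in $\mathbb B$,*
$$\mathbb E\big[\{\ell(\widehat f,Z_{n+1})-\ell(h(X_{n+1}),Z_{n+1})\}\mathbf 1\{\widehat f\neq\bot\}\big]\le C\min\{\sqrt{r_n},\,r_n/\kappa\}.$$

With $\delta=1/N$, the abstention probability is $O(d\log^2N/N)$ for every distribution. Part (c) rules out uninformative solutions, since the predictor competes with $f$ and with its best adjustment from $\mathcal G$. Up to logarithms, its rates are the usual minimax rates for these problems without any calibration constraint.

Algorithm 1 outlines the construction. It assigns a measure to each of the $N$ points, never using that point's own outcome, so that the feature-weighted gradients sum to zero for *every* outcome sequence.

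> **Algorithm 1: Exact point multicalibration** (details in Appendix A.2)
>
> **Input:** calibration data, model $f$, context $x$, features $\varphi$, tolerance $\delta$.
>
> 1. Insert $x$ at a uniformly random position. Down-weight points of high leverage, and arrange all points in $2L$ blocks on a cycle, where $L\asymp\log(2N/\delta)$.
> 2. From each block, start a chain of $L$ sequential forecasters, one per block, with weights $\frac12,\frac14,\dots$. Each aims to cancel the gradient imbalance left by its predecessor.
> 3. Cancel the final imbalance of each chain exactly, using the $L$ blocks it did not visit. Multiply the chain's weight by an expected determinant computed from those blocks.
> 4. Add the measures assigned to the test position and divide by $1+\delta/4$.
>
> **Output:** a draw from the resulting measure, or $\bot$.

Step 2 leaves an exponentially small imbalance. Further steps of the same kind cannot remove it, because each correcting point introduces an error that depends on its own outcome. Step 3 avoids this by an adjugate identity in which each point's outcome cancels from its own correction.

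Weighting by a denominator or a determinant is a known way to remove the bias of ratio and least-squares estimators (Lahiri, 1951; Dereziński et al., 2022). Here the estimating equation is nonlinear, and the determinant must be close to one for all outcomes so that it can act as a probability. Step 2 uses the minimax approach to forecasting (Vovk et al., 2005; Lee et al., 2022). Averaging determinants over independent rank-one matrices is a device from Marcus et al. (2015).

The theorem also bears on the meaning of Venn width. Fix an i.i.d. law with bounded features and nonsingular second moment. Then $p_n$ is exponentially small by the matrix Chernoff bound, so $\delta=N^{-k}$ gives abstention $O(N^{-k})$ for any fixed $k$. For a differentiable loss, replace $\bot$ by a set containing a minimizer of $\ell(\cdot,(x,y))$ for each $y$. The result is an exact randomized set multicalibrator whose output is a singleton with probability $1-O(N^{-k})$. Thus the width of order $d/n$ of least-squares Venn sets is not forced by exactness.

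**Computational considerations.** The construction is meant to establish what is attainable. Its constants are not optimized and may grow exponentially in $m$. We make no claim about its practical running time.

### 3.2 When abstention can be avoided

In this subsection the loss depends on $z$ only through $y$. A *neutral mixture* is a probability measure $\mu$ with $\psi(\mu,y)=0$ for every $y$. The quantile and Huber losses have one on a sufficiently wide prediction range, obtained by mixing its two endpoints. A scalar loss whose gradient is strictly decreasing in $y$ has none.

**Theorem 3.2 (Optimal abstention).** *Assume C2 and C3, and let $2\le d\le N$.*

*(a) If a neutral mixture exists, there is an exact calibrator that never abstains and satisfies Theorem 3.1(c) with $\delta=1/N$.*

*(b) Otherwise, every exact calibrator abstains whenever $\varphi(X_{n+1})$ lies outside the span of the calibration features. For some i.i.d. law, its abstention probability is at least $(d-1)/(eN)$.*

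When $\mathcal G$ consists of constants, this obstruction disappears. The answer then depends on how the population gradient behaves under *signed* distributions. Write $\|Q\|$ for total variation norm and $\operatorname{osc}$ for supremum minus infimum.

**C4)** *Scalar continuous problem:* $m=1$, there are no contexts, $\mathcal G$ consists of the constants, $\mathcal Y$ is a compact metric space, and $\psi$ is jointly continuous.

**Theorem 3.3 (Exact calibration in the large).** *Under C2–C4, the following are equivalent.*

*(i) For some $n$, there is an exact calibrator that never abstains.*

*(ii) There are $A,r<\infty$ such that every finite signed measure $Q$ with $Q(\mathcal Y)=1$ satisfies*
$$\sup_u|\psi(u,Q)|\le A\,\|Q\|^r\operatorname{osc}_u\psi(u,Q). \tag{2}$$

*(iii) For all large $n$, there is an exact calibrator that never abstains and has excess risk $O(n^{-1/2}\log n)$, or $O(n^{-1}\log^2n)$ if $\kappa>0$, uniformly over distributions.*

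The criterion separates losses that look alike. Let outcomes lie in $[-\frac14,\frac14]$, and ignore constant factors in the loss.

- *Expectile.* To the right of all outcomes, $\psi(u,Q)$ is affine with a fixed positive slope. So (2) holds with $r=1$.
- *Cosh.* The function $\psi(\cdot,Q)$ lies in the span of $e^u$ and $e^{-u}$, on which oscillation is a norm. So (2) holds with $r=0$.
- *Log-cosh.* In the variable $w=e^{2u}$, the function $\int\tanh(u-y)\,dQ$ is analytic on the Riemann sphere off a compact negative segment. It is $O(\|Q\|)$ away from that segment, and its values at $0$ and $\infty$ differ by $2$. The two-constants theorem gives $1\lesssim(\operatorname{osc})^\theta\|Q\|^{1-\theta}$ for some $\theta>0$. So (2) holds.
- *LINEX.* Here $\psi=e^{u-y}-1$. A signed $Q$ on two outcomes with $\int e^{-y}dQ=0$ gives $\psi(\cdot,Q)\equiv-1$. Exactness without abstention is impossible at every sample size, although Theorem 3.1 makes abstention superpolynomially rare.

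### 3.3 Limits of point calibration

Venn–Abers calibration conditions on the predicted value. That guarantee has no observable counterpart, even with abstention. The following is in the spirit of the impossibility results of Gupta et al. (2020).

**Proposition 3.4 (Conditioning on the prediction).** *Let $m=1$ and assume C2. Suppose that, for some $u_0$, every context has outcomes giving $\psi(u_0,z)$ each strict sign. If a selective point calibrator satisfies $\mathbb E[\psi(\widehat f,Z_{n+1})\mathbf 1\{\widehat f\in B\}]=0$ for all Borel $B\subset\mathbb B$ and all i.i.d. laws, then it always abstains.*

Condition C3 cannot simply be dropped from Theorem 3.1. It fails for binary outcomes if predictions are confined to $[0,1]$, although any enlargement at both ends restores it for the squared loss. Appendix A.3 shows that, with the confined range, an exact calibrator can be forced to abstain with probability one when $d=3$.

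## 4 Applications to conformal risk control and estimation

### 4.1 Risk control with equality

Conformal risk control selects a threshold whose expected risk is at most $\alpha$, and within $O(1/n)$ of $\alpha$ under a continuity condition (Angelopoulos et al., 2024). Aldirawi and Guo (2026) study group-conditional versions. Our framework gives equality for general monotone risks.

**Corollary 4.1.** *Let $\mathcal L(u,z)\in[0,1]$ be nonincreasing in $u\in[-1,1]$. For some $\gamma>0$, suppose that $\mathcal L\ge\alpha+2\gamma$ for $u\le-\frac12$ and $\mathcal L\le\alpha-2\gamma$ for $u\ge\frac12$. For any groups $A_1,\dots,A_d\subset\mathcal X$, there is a threshold $\widehat f$ that, under exchangeability, obeys Theorem 3.1(b) and satisfies*
$$\mathbb E\big[\mathcal L(\widehat f,Z_{n+1})\mid X_{n+1}\in A_j,\ \widehat f\ne\bot\big]=\alpha$$
*whenever the conditioning event has positive probability.*

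This is Theorem 3.1 with $\psi=\alpha-\mathcal L$ and $\ell(u,z)=\int_0^u\psi(t,z)\,dt$. If $\mathcal L$ runs from exactly $1$ to exactly $0$ for every $z$, equality also follows from Gibbs et al. (2023), by drawing a random score with survival function $\mathcal L$. The corollary covers risks whose range depends on the unseen outcome.

### 4.2 Unbiased estimating equations

Without contexts, Theorem 3.1 applies to any convex parametric model satisfying C2 and C3. For i.i.d. data from $P$, it gives an estimator with
$$\mathbb E[\psi(\widehat f,P)\mid\widehat f\ne\bot]=0$$
and abstention probability at most $\delta$ once $N\ge C\lambda_n$. For ridge regression with bounded data, the population gradient is affine and invertible. The estimator is then exactly unbiased for the population ridge coefficient, given that it answers. It uses a fixed sample size and no knowledge of the design distribution beyond its bounds.

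## References

Aldirawi, T. and Guo, W. (2026). Group-conditional conformal risk control: exact guarantees, limits, and overlapping extensions. arXiv:2611.10472.

Angelopoulos, A. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.

Angelopoulos, A., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024). Conformal risk control. *ICLR*.

Angelopoulos, A., Jordan, M. and Tibshirani, R. (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.

Collina, N., Lu, J., Noarov, G. and Roth, A. (2026). The sample complexity of multicalibration. arXiv:2604.21923.

Dereziński, M., Warmuth, M. and Hsu, D. (2022). Unbiased estimators for random design regression. *JMLR*.

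Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.

Gibbs, I., Cherian, J. and Candès, E. (2023). Conformal prediction with conditional guarantees. arXiv:2305.12616.

Gupta, C., Podkopaev, A. and Ramdas, A. (2020). Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*.

Halmos, P. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*.

Kim, M., Ghorbani, A. and Zou, J. (2019). Multiaccuracy: black-box post-processing for fairness in classification. *AIES*.

Lahiri, D. (1951). A method of sample selection providing unbiased ratio estimates. *Bulletin of the International Statistical Institute*.

Lee, D., Noarov, G., Pai, M. and Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. *NeurIPS*.

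Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families II. *Annals of Mathematics*.

Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

van der Laan, L. and Alaa, A. (2025). Generalized Venn and Venn-Abers calibration with applications in conformal prediction. *ICML*. arXiv:2502.05676.

Vovk, V. and Petej, I. (2014). Venn–Abers predictors. *UAI*.

Vovk, V., Shafer, G. and Nouretdinov, I. (2003). Self-calibrating probability forecasting. *NeurIPS*.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

## A Proofs

### A.1 Preliminary results

We use two published facts.

**Reweighting** (Cohen et al., 2015, Theorem 2). For $\varphi_1,\dots,\varphi_N\in\mathbb R^d$ and $\tau>0$, there are $w_i\in[0,1]$, at most $d/\tau$ of them different from $1$, such that all leverage scores of $(w_i\varphi_i)$ are at most $\tau$.

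**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $b$. If $\mathbb ES\succeq sI$, then $\mathbb P(\lambda_{\min}(S)\le s/2)\le pe^{-s/(8b)}$. If $\mathbb ES=sI$, then also $\mathbb P(\lambda_{\max}(S)\ge2s)\le pe^{-s/(3b)}$.

The next lemma is the usual symmetry and completeness argument (Halmos, 1946; Vovk and Petej, 2014).

**Lemma A.1.** *Let $\mu_1,\dots,\mu_N$ be subprobability measures depending on $z_1,\dots,z_N$, where $\mu_i$ does not depend on $y_i$. Suppose that*
$$\sum_{i=1}^N\varphi(x_i)\otimes\psi(\mu_i,z_i)=0\qquad\text{for all }z_1,\dots,z_N. \tag{3}$$
*Then inserting the test point at a uniform position $i$ and using $\mu_i$ is exact. Conversely, suppose a calibrator satisfies (1) for all finitely supported i.i.d. laws. Let $\bar\mu$ be its average over orderings of the calibration data. Then $\mu_i=\bar\mu(z_{-i},x_i)$ satisfies (3), and the calibrator is exact.*

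*Proof.* By exchangeability, the expectation in (1), with $\varphi$ in place of $g$, is $1/N$ times the expectation of the sum in (3).

For the converse, take $P=\sum_ip_i\delta_{z_i}$. The expectation in (1) is a homogeneous polynomial in $p$ that vanishes on the simplex, hence identically. Its coefficient of $p_1\cdots p_N$ is $n!$ times the sum in (3). Under exchangeability, averaging over orderings does not change the expectation in (1). ∎

### A.2 Proofs for point multicalibration

Fix the contexts $x_1,\dots,x_N$. Constants $C$ depend only on $m$ and $\gamma$. Let $\Lambda=\log(2N)$, and let $\pi$ be the uniform probability measure on $\mathbb B$. Set
$$\mathcal H=\{((f+g)(x_i))_{i\le N}:g\in\mathcal G^m\}\cap\mathbb B^N.$$
This is a nonempty compact convex set of dimension at most $dm$. For a parameter $\eta>0$, define
$$\omega(t)=\max_{0\le s\le2}\{ts+(\eta-\kappa)s^2/2\}.$$

**Lemma A.2 (Tracking prescribed gradients).** *Fix $B\subset[N]$, weights $w_i\in[0,1]$, targets $t_i\in\mathbb R^m$ with $\|t_i\|\le\gamma/2$, and at most $N$ test vectors $\theta\in\mathbb R^B$. There are probability measures $\rho_i\ge\pi/N$, $i\in B$, each using only the earlier outcomes in $B$, such that for all outcomes, all tests $\theta$ and all $h\in\mathcal H$,*
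$$\Big\|\sum_{i\in B}\theta_i\{\psi(\rho_i,z_i)-t_i\}\Big\|\le C\sqrt\Lambda\,\|\theta\|, \tag{4}$$
$$\sum_{i\in B}w_i\{\ell(\rho_i,z_i)-\ell(h_i,z_i)\}\le\frac{Cd\Lambda}\eta+\sum_{i\in B}\Big\{\omega(\|t_i\|)+\frac CN\Big\}. \tag{5}$$

*Proof.* Let $\Delta=\gamma/N$, and fix a finite $\Delta^2$-net of $\mathbb B$.

*One step against a known law.* Let $Z\sim Q$ have finite support, and let $\|t\|\le\gamma/2$. Let $u^*$ minimize $\ell(u,Q)-\langle t,u\rangle$ over $\mathbb B$. By C3, this function strictly increases along rays beyond radius $1-\gamma$, so $\|u^*\|\le1-\gamma$.

For a unit vector $e$, choose a net point $u$ within $\Delta^2$ of $u^*+\Delta e$. Optimality and the subgradient inequality give $\langle\psi(u,Q)-t,u-u^*\rangle\ge0$. Hence $\langle\psi(u,Q)-t,e\rangle\ge-2\Delta$. By separation, there is a random net point $U$, independent of $Z$, with
$$\|U-u^*\|\le2\Delta,\qquad\|\mathbb E\psi(U,Z)-t\|\le2\Delta.$$
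Hoeffding's lemma gives, for every $\lambda\in\mathbb R^m$,
$$\mathbb E\exp\{\langle\lambda,\psi(U,Z)-t\rangle-\|\lambda\|^2/2-2\Delta\|\lambda\|\}\le1. \tag{6}$$
For $v\in\mathbb B$, put $s=u^*-v$. By C2,
$$\ell(U,Z)-\ell(v,Z)\le\langle\psi(U,Z),s\rangle-\kappa\|s\|^2/2+6\Delta.$$
Apply (6) with $\lambda=\eta s$, and then Jensen's inequality for $w\in[0,1]$:
$$\mathbb E\exp\big[\eta w\{\ell(U,Z)-\ell(v,Z)-\omega(\|t\|)-10\Delta\}\big]\le1. \tag{7}$$

*A potential.* For each nonzero test $\theta$, coordinate vector $e$ and sign, put $\lambda_i=\pm\sqrt\Lambda\,\theta_ie/\|\theta\|$. Sum the following over these choices and divide by $2mN$:
$$\exp\sum_i\{\langle\lambda_i,\psi(\rho_i,z_i)-t_i\rangle-\|\lambda_i\|^2/2-2\Delta\|\lambda_i\|\}.$$
Add the uniform average over $h\in\mathcal H$ of
$$\exp\sum_i\eta w_i\{\ell(\rho_i,z_i)-\ell(h_i,z_i)-\omega(\|t_i\|)-10\Delta\}.$$
Both inner sums run over the points processed so far. The initial potential is at most $2$.

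By (6) and (7), against each finitely supported law for the next outcome, some random net point does not increase the expected potential. The finite minimax theorem and compactness of the simplex give one distribution $\rho_i$ on the net that works against every outcome. We take the solution of smallest Euclidean norm, which is a universally measurable choice. By Jensen's inequality, moving the average over $\rho_i$ inside the exponents can only decrease the potential. So the potential stays at most $2$.

*The bounds.* Each exponential of the first kind is at most $4mN$. Since $\sum_i\|\lambda_i\|^2=\Lambda$ and $\sum_i\|\lambda_i\|\le\sqrt{N\Lambda}$, this gives (4).

For (5) we use the volume argument of Blum and Kalai (1999). The set $(1-1/N)h+\mathcal H/N$ has relative volume at least $N^{-dm}$ in $\mathcal H$, and its members are within $2/N$ of $h$ at every point. The bound on the second part of the potential therefore gives (5).

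Finally, report $(1-1/N)\rho_i+\pi/N$ in place of $\rho_i$. This changes only the constants. ∎

**Lemma A.3 (A linear correction).** *Let $J(z)=\int\psi(u,z)u^\top\pi(du)$. Then $J(z)$ is symmetric and $aI\preceq J(z)\preceq I$, where $a>0$ depends only on $m$ and $\gamma$. For $q\in\mathbb R^m$, the signed measure $\langle u,q\rangle\pi(du)$ has mass zero and gradient $J(z)q$.*

*Proof.* The upper bound and the last sentence are immediate. We suppress $z$. Since $\ell$ is convex and Lipschitz, $\psi=\nabla\ell$ almost everywhere. For skew-symmetric $\Omega$, the integral $\int\ell(e^{t\Omega}u)\,d\pi$ is constant in $t$. Differentiating gives $\int\langle\psi(u),\Omega u\rangle\,d\pi=0$, so $J$ is symmetric.

For a unit vector $e$, let $u'=u-2\langle u,e\rangle e$. Then
$$e^\top Je=\tfrac12\int\langle\psi(u)-\psi(u'),e\rangle\langle u,e\rangle\,d\pi.$$
The integrand is nonnegative by monotonicity of subgradients. By C3, it is at least $\gamma$ where $\|u\|\ge1-\gamma$ and $\|u-\langle u,e\rangle e\|\le\gamma/2$. That region has positive measure depending only on $m$ and $\gamma$. ∎

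**Proof of Theorem 3.1.** Set
$$L=\lceil C_0\log(2N/\delta)\rceil,\qquad K=2L,\qquad\tau=c_0/(K\Lambda),$$
where $c_0$ is small enough and $C_0$ large enough in terms of $m$ and $\gamma$.

*Step 1: weights and blocks.* If all leverage scores are at most $\tau$, set $w_i=1$. Otherwise use the reweighting theorem. Whiten the vectors $w_i\varphi(x_i)$ in their span, of dimension $d'\le\min(d,N)$. This gives $v_i\in\mathbb R^{d'}$ with
$$\sum_iv_iv_i^\top=I,\qquad\|v_i\|^2\le\tau,\qquad\sum_i\|v_i\|^2\le d.$$
If $d'=0$, take any partition below, with all targets and corrections zero and all determinants one. Otherwise $N\tau\ge1$, so $K\le N$.

Assign points independently and uniformly to $K$ blocks. Since $2KNe^{-\Lambda/(8c_0)}<1$, the matrix Chernoff bound shows that some partition $(B_b)_{b\in\mathbb Z/K}$ satisfies
$$\frac I{2K}\preceq S_b:=\sum_{i\in B_b}v_iv_i^\top\preceq\frac{2I}K\qquad\text{for all }b. \tag{8}$$
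Fix one. The requirements on weights and partition are semialgebraic in the features, so both can be chosen as Borel functions of the contexts.

*Step 2: chains.* Chain $k\in\mathbb Z/K$ visits $B_{k+1},\dots,B_{k+L}$. Start with $e_0=0\in\mathbb R^{d'}\otimes\mathbb R^m$. At stage $s$, apply Lemma A.2 to $B_{k+s}$ with targets
$$t_i=-2(v_i^\top S_{k+s}^{-1}\otimes I_m)e_{s-1}.$$
Use one test for each $j\in B_{k+s+1}$, namely $\theta^j_i=v_j^\top S_{k+s+1}^{-1}v_i$. Call the resulting measures $\rho_i^k$, and set
$$e_s=\sum_{i\in B_{k+s}}v_i\otimes\{\psi(\rho_i^k,z_i)-t_i\}.$$
By (8), $\|\theta^j\|^2\le8K\|v_j\|^2$. So (4) bounds the next stage's targets:
$$\|t_j\|^2\le CK\Lambda\|v_j\|^2\le Cc_0\le\gamma^2/4. \tag{9}$$
The first targets are zero, so every stage is well defined by induction.

Because $\sum_{i\in B_{k+s}}v_i\otimes t_i=-2e_{s-1}$, the weighted imbalance telescopes:
$$\bar e_k:=\sum_{s=1}^L2^{-s}\sum_{i\in B_{k+s}}v_i\otimes\psi(\rho_i^k,z_i)=2^{-L}e_L,\qquad\|\bar e_k\|\le2N\,2^{-L}. \tag{10}$$
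It depends only on outcomes in the visited blocks.

*Step 3: exact cancellation.* For each $i$, fix a measurable orthonormal eigenbasis of $J(z_i)$, and independently choose a uniform eigenpair $(\lambda,e)$ from it. Define
$$\Xi_i=\tfrac K2\lambda\,v_iv_i^\top\otimes ee^\top,\qquad T_b=I-\sum_{i\in B_b}\Xi_i.$$
Write $\mathsf E$ for expectation over these auxiliary choices only. Each $\Xi_i$ is positive semidefinite of rank at most one, and
$$\mathsf E\,\Xi_i=\tfrac K{2m}\,v_iv_i^\top\otimes J(z_i).$$
By (8), $0\preceq T_b\preceq I$ always.

Fix a chain $k$. List its unvisited blocks as $b_1,\dots,b_L$, and put $R=T_{b_L}\cdots T_{b_1}$. For $i\in B_{b_l}$, let $R_{<i}=T_{b_{l-1}}\cdots T_{b_1}$, and let $R^{-i}$ be $R$ with $\Xi_i$ replaced by zero. Sums in this step run over unvisited points. Telescoping gives $\sum_i\Xi_iR_{<i}=I-R$, and therefore
$$\sum_i\Xi_iR_{<i}\operatorname{adj}(I-R)=\det(I-R)\,I. \tag{11}$$

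For any square matrix $M$ and vectors $p,q$,
$$q^\top\operatorname{adj}(M+pq^\top)=q^\top\operatorname{adj}(M).$$
This follows from the Sherman–Morrison formula and the matrix determinant lemma when both matrices are invertible, and by continuity in general. Write $\Xi_i=\xi\xi^\top$. Then $I-R=(I-R^{-i})+pq^\top$ for some $p$, with $q^\top=\xi^\top R_{<i}$. We may thus replace $R$ by $R^{-i}$ in the $i$th term of (11). Define
$$W_i^k=\mathsf E[R_{<i}\operatorname{adj}(I-R^{-i})],\qquad D_k=\mathsf E\det(I-R).$$
The matrix $W_i^k$ *does not depend on $y_i$*. Since $\Xi_i$ is independent of $(R_{<i},R^{-i})$, taking expectations in (11) gives $\sum_i(\mathsf E\,\Xi_i)W_i^k=D_kI$. Hence
$$q_i^k:=-\tfrac K{2m}(v_i^\top\otimes I_m)W_i^k\,\bar e_k\qquad\text{satisfies}\qquad\sum_iv_i\otimes J(z_i)q_i^k=-D_k\bar e_k. \tag{12}$$

*Step 4: the determinant is close to one.* Put $\beta=a/(4m)$ and $M_b=\sum_{i\in B_b}\Xi_i$, so that $\mathsf EM_b\succeq\beta I$. For $1\le j\le d'm$, let $\wedge^j$ denote the $j$th exterior power, and let
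$$M^{[j]}=\tfrac{d}{dt}\wedge^j(I+tM)\big|_{t=0}.$$
This matrix is linear in $M$. Its eigenvalues are the sums of $j$ eigenvalues of $M$ with distinct indices. Because $\Xi_i$ has rank at most one, $0\preceq\Xi_i^{[j]}\preceq(K\tau/2)I$. Also $\mathsf EM_b^{[j]}\succeq j\beta I$. The matrix Chernoff bound gives, for small $c_0$,
$$\mathsf P\{\lambda_{\min}(M_b^{[j]})\le j\beta/2\}\le(mN)^je^{-j\beta\Lambda/(4c_0)}\le(\beta/8)^j.$$
Since $\|\wedge^jT_b\|\le\exp\{-\lambda_{\min}(M_b^{[j]})\}\le1$, we obtain
$$\mathsf E\|\wedge^jT_b\|\le e^{-j\beta/2}+(\beta/8)^j\le(1-\beta/8)^j.$$
Exterior powers are multiplicative and the blocks are independent. So $\mathsf E\|\wedge^jR\|$ and $\mathsf E\|\wedge^jR^{-i}\|$ are at most $\epsilon^j$, where $\epsilon=(1-\beta/8)^{L-1}$. For $R^{-i}$, we bound the altered block's factor by one.

Any $p\times p$ matrix $V$ satisfies
$$|\det(I-V)-1|\le\sum_{j\ge1}\binom pj\|\wedge^jV\|,\qquad\|\operatorname{adj}(I-V)\|\le\prod_l\{1+s_l(V)\}\le\sum_{j\ge0}\binom pj\|\wedge^jV\|,$$
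where $s_l$ are the singular values. Using $\|R_{<i}\|\le1$ and taking $C_0$ large, we conclude that for all outcomes
$$|D_k-1|\le(1+\epsilon)^{mN}-1\le\delta/4,\qquad\|W_i^k\|\le2.$$
Enlarging $C_0$ if needed, (10) and (12) also give
$$2^{-L}\le\delta/4,\qquad\sum_k\|q_i^k\|\le4L^2N2^{-L}\le\frac1{4N}. \tag{13}$$

*Step 5: the predictor.* For each $s\le L$, exactly one chain $k(s,i)$ visits $i$ at stage $s$. Let $q_i$ be the sum of $q_i^k$ over the other $L$ chains. Define
$$\mu_i(du)=\frac{w_i}{1+\delta/4}\Big\{\sum_{s=1}^L2^{-s}D_{k(s,i)}\,\rho_i^{k(s,i)}(du)+\langle u,q_i\rangle\,\pi(du)\Big\}.$$

This measure does not depend on $y_i$. If chain $k$ visits $i$, then $\rho_i^k$ uses only earlier outcomes and $D_k$ uses only unvisited ones. If it does not, then neither $\bar e_k$ nor $W_i^k$ uses $y_i$.

The measure is nonnegative, because the term $s=1$ is at least $3\pi/(8N)$ while $\|q_i\|\le1/(4N)$. Its mass lies in $[w_i(1-\delta),w_i]$. By (10), (12) and Lemma A.3, the left side of (3) is, in whitened coordinates,
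$$\frac1{1+\delta/4}\sum_k(D_k\bar e_k-D_k\bar e_k)=0.$$
Lemma A.1 proves (a).

At most $d/\tau\le CNr_n$ weights differ from one, and none do unless some leverage score exceeds $\tau\ge1/(C\lambda_n)$. Averaging over the test position proves (b).

For (c), sum (5) over chains and stages with the coefficients $2^{-s}D_k/(1+\delta/4)$. The coefficients attached to each block sum to at most one. By (13), the linear corrections change the total loss by at most $1$. Using (9), for every $h\in\mathcal H$,
$$\sum_i\int\{\ell(u,z_i)-\ell(h_i,z_i)\}\,\mu_i(du)\le\frac{CKd\Lambda}\eta+\sum_i\omega\big(C\sqrt{K\Lambda}\,\|v_i\|\big)+C.$$
Recall that $Kd\Lambda\le CNr_n$ and $\sum_i\|v_i\|^2\le d$. With $\eta=\sqrt{r_n}$, the bound $\omega(t)\le2t+2\eta$ and Cauchy–Schwarz give $CN\sqrt{r_n}$. If $\kappa>0$, then $\eta=\kappa/2$ gives $\omega(t)\le t^2/\kappa$ and the bound $CNr_n/\kappa$. Choose the better value of $\eta$, divide by $N$, and use exchangeability. ∎

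### A.3 Proofs for the limits of point calibration

**Proof of Theorem 3.2.** For (a), replace $\bot$ by an independent draw from the neutral mixture. This preserves (1) and adds at most $2\,\mathbb P(\widehat f=\bot)\le C\min(1,r_n)$ to the excess risk.

For (b), suppose $\varphi(x_N)$ is outside the span of the other features. Choose $g\in\mathcal G$ equal to one at $x_N$ and zero at $x_1,\dots,x_n$. By (3), $\psi(\mu_N,y)=0$ for every $y$. If $\mu_N\ne0$, its normalization is a neutral mixture. Hence $\mu_N=0$, and the calibrator abstains for every ordering of the calibration data.

Now choose $d$ contexts with linearly independent features. Give $d-1$ of them probability $1/N$ each, and give the last the remainder. The test context is one of the first $d-1$ and is absent from the calibration data with probability
$$\frac{d-1}N\Big(1-\frac1N\Big)^n\ge\frac{d-1}{eN}.\qquad∎$$

**Proof of Proposition 3.4.** Fix any input $(z_1,\dots,z_n,x)$. Choose a finitely supported $P$ under which this input has positive probability. At each context, let $P$ put enough conditional mass on an outcome with $\psi(u_0,z)>0$ that $\mathbb E[\psi(u_0,Z)\mid X]>0$. By monotonicity, the same holds for all $u\ge u_0$.

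Given $X_{n+1}$, the prediction is independent of $Y_{n+1}$. Taking $B=[u_0,1]$ therefore forces $\mathbb P(\widehat f\in B)=0$. So the calibrator puts no mass on $[u_0,1]$ at the fixed input. The opposite choice of outcomes excludes $[-1,u_0]$. ∎

**The example of Section 3.3.** Let $\psi=u-y$ with $u\in[0,1]$ and $y\in\{0,1\}$. Let $\mathcal G$ be the affine functions on the plane, $X$ uniform on a circle, and $Y=0$. Fix distinct contexts. With all outcomes zero, (3) for $g=1$ forces $\mu_N$ to be supported on $\{0\}$. Now set $y_N=1$, which leaves $\mu_N$ unchanged, and take $g$ positive at $x_N$ and negative at the other contexts. Every term in (3) is nonpositive, so $\mu_N$ is supported on $\{1\}$. Thus $\mu_N=0$.

### A.4 Proof for calibration in the large

**Proof of Theorem 3.3.** Clearly (iii) implies (i). Constants may now depend on the loss.

*(i) implies (ii).* Integrate (3) against $Q^{\otimes N}$. This gives $\int\psi(u,Q)\,\mu_Q(du)=0$, where $\mu_Q=\int\bar\mu\,dQ^{\otimes n}$ has mass one and norm at most $\|Q\|^n$. So for every $u_0$,
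$$|\psi(u_0,Q)|=\Big|\int\{\psi(u_0,Q)-\psi(u,Q)\}\,\mu_Q(du)\Big|\le\|Q\|^n\operatorname{osc}\psi(\cdot,Q).$$

*(ii) implies (iii).* Take $r$ to be a nonnegative integer. By Lemma A.1, it suffices to verify exactness for i.i.d. outcomes. Call a data-dependent signed measure $\sigma$ *balanced* if $\mathbb E\psi(\sigma,Y)=0$ for a fresh $Y$ under every i.i.d. law.

*Step 1: approximation.* For $t\in C(\mathcal Y)$, let
$$\mathcal K_\varepsilon(t)=\inf\{\|t-\psi(\alpha,\cdot)\|_\infty+\varepsilon\|\alpha\|:\ \alpha\text{ a signed measure with }\alpha(\mathbb B)=0\}.$$
By the Hahn–Banach theorem, $\mathcal K_\varepsilon(t)$ is the maximum of $\int t\,dQ$ over the symmetric convex set
$$\{Q:\|Q\|\le1,\ \operatorname{osc}\psi(\cdot,Q)\le2\varepsilon\}.$$
Put $F(\varepsilon)=\mathcal K_\varepsilon(\psi(0,\cdot))$ and $M(\varepsilon)=\mathcal K_\varepsilon(1)$. One of the two maximizers, or their average, has both $|\psi(0,Q)|\ge F(\varepsilon)/4$ and $|Q(\mathcal Y)|\ge M(\varepsilon)/4>0$. Applying (2) to $Q/Q(\mathcal Y)$ gives
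$$F(\varepsilon)M(\varepsilon)^r\le C\varepsilon. \tag{14}$$

*Step 2: a balanced signed measure of mass one.* Suppose first that $M$ is bounded away from zero. Then $F(\varepsilon)\le C\varepsilon$. A weak-* limit of near-minimizers gives $\alpha$ of mass zero with $\psi(\alpha,\cdot)=\psi(0,\cdot)$. Take $\sigma=\delta_0-\alpha$, where $\delta_u$ denotes a point mass.

Otherwise, $M$ is continuous and nondecreasing, with $M(1)=1$ and $M(0+)=0$. Choose $1=\varepsilon_0>\varepsilon_1>\cdots$ with $M(\varepsilon_j)=2^{-j}$. By (14), there are measures $\alpha_j,\beta_j$ of mass zero, with $\alpha_0=\beta_0=0$, whose errors $e_j=\psi(0,\cdot)-\psi(\alpha_j,\cdot)$ and $w_j=1-\psi(\beta_j,\cdot)$ satisfy
$$\|e_j\|_\infty+\varepsilon_j\|\alpha_j\|\le C\varepsilon_j2^{rj},\qquad\|w_j\|_\infty+\varepsilon_j\|\beta_j\|\le2^{1-j}.$$
For a probability law $P$, put $E_j=\int e_j\,dP$ and $W_j=\int w_j\,dP$. The sequence $E_jW_j^{r+1}$ starts at $\psi(0,P)$ and tends to zero. Telescoping gives
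$$\psi(0,P)=\sum_{j\ge0}\Big\{W_j^{r+1}\,\psi(\alpha_{j+1}-\alpha_j,P)+E_{j+1}\sum_{l=0}^rW_j^lW_{j+1}^{r-l}\,\psi(\beta_{j+1}-\beta_j,P)\Big\}.$$
Each coefficient is a product of $r+1$ means. Replace these means by evaluations at $Y_1,\dots,Y_{r+1}$, one factor per outcome, and form the corresponding combination of measures. The two parts of its $j$th term have norms at most
$$C\,2^{-(r+1)j}\,2^{rj}\qquad\text{and}\qquad C\,\varepsilon_{j+1}2^{rj}\cdot2^{-rj}\cdot2^{-j}/\varepsilon_{j+1}.$$
Both are $O(2^{-j})$. The series therefore converges uniformly to a measure $\alpha$ of mass zero with $\mathbb E\psi(\alpha,Y)=\psi(0,P)$. Again take $\sigma=\delta_0-\alpha$.

In both cases $\sigma$ is balanced, has mass one, uses at most $r+1$ outcomes, and has norm at most a constant $C_1$.

*Step 3: positivity.* Let $\bar\sigma=|\sigma|/\|\sigma\|$. Define
$$\zeta(y)=\tfrac12\{-\psi(-1,y)\,\delta_1+\psi(1,y)\,\delta_{-1}\}.$$
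This measure is balanced and has atoms of size at least $\gamma/2$. Its mass is $a(y)=\{\psi(1,y)-\psi(-1,y)\}/2\in[\gamma,1]$. With two unused outcomes $Y',Y''$, set
$$\zeta_1=\big(1-\tfrac\gamma2\big)\zeta(Y'')+\tfrac\gamma2\Big\{a(Y'')\,\bar\sigma-\psi(\bar\sigma,Y')\,\frac{\delta_1-\delta_{-1}}2\Big\}.$$
The two terms in braces have the same expected gradient, so $\zeta_1$ is balanced. It has mass $a(Y'')$ and satisfies $\zeta_1\ge\gamma^2\bar\sigma/2$.

Let $\zeta_2,\dots,\zeta_k$ be copies of $\zeta$ computed from further unused outcomes, where $k=\lceil2\gamma^{-1}\log n\rceil$. Form the truncated Bernoulli race (Dughmi et al., 2017)
$$\rho=\sum_{j\le k}\zeta_j\prod_{i<j}\{1-\zeta_i(\mathbb B)\}.$$
It is balanced by independence, dominates $\zeta_1$, and has mass in $[1-n^{-2},1]$.

Apply Theorem 3.1 with tolerance $n^{-2}$ to the remaining $n-O(\log n)$ outcomes, and call the result $\mu$. For large $n$ no point is down-weighted, so $\mu$ always has mass at least $1-n^{-2}$. Put
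$$\nu=(1-1/n)\,\mu+\rho/n+\Gamma\sigma,$$
where $\Gamma\in[0,n^{-2}]$ makes the total mass one. The number $\Gamma$ does not depend on the outcomes used by $\sigma$, so $\nu$ is balanced. For large $n$,
$$\Gamma|\sigma|\le C_1n^{-2}\,\bar\sigma\le\gamma^2\bar\sigma/(2n)\le\rho/n.$$
Thus $\nu$ is a probability measure. It differs from $\mu$ by $O(1/n)$ in total variation, so Theorem 3.1(c) gives the stated excess risk. ∎
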